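# The local convergence rate of L-BFGS and conjugate gradient methods under exact line search, with application to a safeguarded hybrid three-term method

Claude

*Autonomous unpublished manuscript*

**Abstract:** With exact line search, the limited memory BFGS (L-BFGS) method and the conjugate gradient (CG) method need $O(\sqrt\kappa)$ iterations per digit on a quadratic with condition number $\kappa$. We study their worst-case local convergence factor, with exact line search and no restarts, at a nondegenerate minimizer whose Hessian has condition number at most $\kappa$. For L-BFGS with any memory $m\ge1$, this factor lies between $(\kappa-1)/(\kappa+7)$ and $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$. Thus no fixed amount of memory improves on the order of steepest descent. The lower bound is realized by strongly convex $C^\infty$ functions that are quadratic near the minimizer. The upper bound is the exact value for $m=1$, and hence for the Hestenes–Stiefel and Polak–Ribière–Polyak methods. We then show that the safeguard in the hybrid three-term method of Malik et al. breaks this barrier. With exact line search and safeguard parameter $\kappa^{-1/3}$, its local factor is at most $\exp(-\kappa^{-7/9}/14)$.

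**Keywords:** conjugate gradient method; L-BFGS method; unconstrained optimization; local convergence rate; exact line search

**Mathematics Subject Classification:** 65K05, 90C52, 90C53

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and $n$ is too large for a matrix to be stored. The standard tools are nonlinear CG methods and the L-BFGS method [9, 11]. Both generate points $x_{k+1}=x_k+\alpha_kd_k$. On a positive definite quadratic with exact line search, both reproduce the linear CG method [6]. Its error bound decreases by the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per step, whereas the factor of steepest descent is $(\kappa-1)/(\kappa+1)$.

A smooth function is nearly quadratic close to a nondegenerate minimizer, so one may hope that this advantage survives locally. However, the method arrives there with directions formed elsewhere. Crowder and Wolfe [2] showed that CG with a wrong initial direction can converge only linearly, even on a quadratic. Powell [13] proved that on a quadratic the only alternative to linear convergence is termination. Restarting every $n$ steps gives $n$-step quadratic convergence [1], but this says little when $n$ is large, and L-BFGS is normally run without restarts. Liu and Nocedal [9] proved that L-BFGS converges linearly on uniformly convex functions, with no gain over steepest descent in the bound.

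Negative results are known in other settings. Knyazev and Lashuk [7] showed that CG can be as slow as steepest descent if the preconditioner changes at every step. Das Gupta et al. [4] and Kuruzov et al. [8] studied the lack of acceleration of CG-type methods in terms of the global constants of a strongly convex function. Diao [5] gave counterexamples for BFGS-type methods under strong Wolfe line searches. To our knowledge, the sharp local factor of unrestarted CG and the effect of memory on the local factor of L-BFGS have not been determined.

Malik et al. [10] derived a hybrid three-term method, called HTHP, from the memoryless BFGS direction [14]. It combines the Hestenes–Stiefel (HS) and Polak–Ribière–Polyak (PRP) coefficients with a safeguard that bounds $\|d_k\|/\|\nabla f(x_k)\|$. They used the safeguard to prove global convergence and reported good numerical results, but gave no rate. This raises the question of how much speed the safeguard costs in comparison with L-BFGS. We find that, in the worst case, a suitable safeguard increases the local speed.

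Our results, all for exact line search and no restarts, are the following.

(1) For every memory $m$, the worst-case local factor of L-BFGS is $1-\Theta(1/\kappa)$, with constants independent of $m$ (Theorems 1 and 2).

(2) For $m\ge2$ there is a sharp threshold in the dimension. Convergence is R-superlinear if $n\le m+1$, and the slow rate already occurs for $n=m+2$.

(3) We find the exact worst-case local factor of HS and PRP, and of HTHP with a small safeguard parameter. For $\kappa\ge160$, slow convergence occurs on an open set of starting points (Theorem 3).

(4) With a safeguard parameter chosen according to $\kappa$, HTHP needs asymptotically only $O(\kappa^{7/9})$ iterations per digit (Theorem 4).

Section 2 states the methods. Section 3 proves the upper bound for L-BFGS, and Section 4 constructs the slow examples. Section 5 treats the CG methods and the safeguard, and Section 6 concludes.

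## 2. Formulation and algorithm

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The line search is called exact if

$$\alpha_k>0,\qquad g_{k+1}^Td_k=0. \tag{2.1}$$

For a descent direction this gives $s_k^Ty_k>0$.

The L-BFGS direction is $d_k=-H_kg_k$. The positive definite matrix $H_k$ is obtained from $\tau_kI$ by applying the updates

$$H\ \mapsto\ \Big(I-\frac{s_jy_j^T}{s_j^Ty_j}\Big)H\Big(I-\frac{y_js_j^T}{s_j^Ty_j}\Big)+\frac{s_js_j^T}{s_j^Ty_j} \tag{2.2}$$

for the stored pairs $(s_j,y_j)$, oldest first. The $m$ most recent pairs are stored. The scaling $\tau_k$ is either a positive constant or the usual value $s_{k-1}^Ty_{k-1}/\|y_{k-1}\|^2$, with $\tau_0=1$. Our results hold for both choices. We use the standard two-loop form [11].

**Algorithm 1: L-BFGS with exact line search**

**Input:** A starting point and a memory size $m\ge1$. No pairs are stored initially.

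**Step 1:** If $g_k=0$, stop. Otherwise set $w=g_k$.

**Step 2:** For the stored pairs, newest first, set $a_j=s_j^Tw/s_j^Ty_j$ and replace $w$ by $w-a_jy_j$.

**Step 3:** Replace $w$ by $\tau_kw$. For the stored pairs, oldest first, replace $w$ by $w+(a_j-y_j^Tw/s_j^Ty_j)s_j$.

**Step 4:** Set $d_k=-w$, take a step satisfying (2.1), update the stored pairs, and return to Step 1.

If $m=1$, then $d_k$ is a positive multiple of the HS direction

$$-g_k+\beta_k^{HS}d_{k-1},\qquad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

This is the descent direction in $\operatorname{span}\{g_k,s_{k-1}\}$ that is orthogonal to $y_{k-1}$. Under (2.1), the HS and PRP methods therefore have the same iterates as Algorithm 1 with $m=1$.

The HTHP method [10] has a parameter $\mu>0$. It takes $d_0=-g_0$ and

$$d_k=-g_k+\Big(\frac{g_k^Ty_{k-1}}{n_k}-\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{n_k^2}\Big)d_{k-1}+c_k\frac{g_k^Td_{k-1}}{n_k}y_{k-1},$$

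where $0\le c_k<1$ and $n_k=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ d_{k-1}^Ty_{k-1},\ \|g_{k-1}\|^2\}$. Under (2.1) we have $g_k^Td_k=-\|g_k\|^2$, and the formula reduces to

$$d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\beta_k^{HS}\min\Big\{1,\frac{\cos\angle(d_{k-1},y_{k-1})}{\mu}\Big\}. \tag{2.3}$$

We call the safeguard *active* when the minimum is less than $1$. Since $|\beta_k|\|d_{k-1}\|\le\|g_k\|/\mu$, we have

$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|\le C\|g_k\|,\qquad C:=\sqrt{1+\mu^{-2}}. \tag{2.4}$$

## 3. Convergence result

Fix $\kappa>1$. We work under the following assumptions.

**Assumption 1.** *The function $f$ is $C^1$, and it is $C^2$ near a stationary point $x^*$. The Hessian $A=\nabla^2f(x^*)$ is positive definite, with condition number at most $\kappa$.*

**Assumption 2.** *The steps satisfy (2.1), and $x_k\to x^*$.*

**Definition 1.** *The local factor of a run is $\rho=\limsup_k\|x_k-x^*\|^{1/k}$, with $\rho=0$ if the run terminates. Its supremum over all dimensions, functions and runs satisfying Assumptions 1 and 2 is denoted by $\rho_m(\kappa)$ for Algorithm 1, and by $\rho^{HTHP}_\mu(\kappa)$ for HTHP.*

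We take $x^*=0$ and put

$$q(x)=\tfrac12x^TAx,\qquad \rho_*=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}.$$

A *model run* is a run on $q$ with exact line search and arbitrary initial memory. For L-BFGS, it starts with any $m$ pairs $(s,As)$, $s\ne0$. For HTHP, it starts with any $d_0$ satisfying (2.4). In a model run we write $\Delta_k=q(x_k)$, with $\Delta_k=0$ after termination. Let $\Theta_T$ be the supremum of $\Delta_T/\Delta_0$ over the model runs of the method.

**Lemma 1.** *Under Assumptions 1 and 2, both methods satisfy $\rho\le\Theta_T^{1/(2T)}$ for every $T\ge1$.*

*Proof.* Let $F_k=f(x_k)-f(0)$. Then $F_k/q(x_k)\to1$, and $F_k$ is eventually decreasing because $f$ is convex near $0$. It suffices to prove that $\limsup_k F_{k+T}/F_k\le\Theta_T$.

We have $g_k=Ax_k+o(\|x_k\|)$ and $y_k=A_ks_k$ with $A_k\to A$. By (2.1),

$$s_k=-\frac{g_k^Td_k}{d_k^TA_kd_k}\,d_k.$$

Choose a subsequence realizing the upper limit, along which $x_k/\|x_k\|$ converges. For HTHP, we may assume that $d_k/\|x_k\|$ converges, by (2.4). For L-BFGS, we may assume that the stored vectors $s_j/\|s_j\|$ converge. The matrix $H_k$ is unchanged when a stored pair is rescaled, so it converges to the initial matrix of a model run.

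The formulas for the step and the next direction are continuous at every such state with a nonzero gradient. By induction, $x_{k+j}/\|x_k\|$ converges to the $j$th iterate of a model run, up to $j=T$ or until that run terminates. In the first case the limit of $F_{k+T}/F_k$ is at most $\Theta_T$. In the second case it is $0$, by monotonicity. □

**Lemma 2.** *In a model run of L-BFGS, $\Delta_{k+1}\le\rho_*^4\Delta_{k-1}$ for $k\ge m+1$. If $n\le m+1$, then $\Delta_{m+1}=0$. Both statements remain true if $d_0$ is replaced by any descent direction.*

*Proof.* We claim that, before termination,

$$s_k^TAs_j=0\quad\text{and}\quad g_{k+1}^Ts_j=0\qquad\text{for }\max\{0,k-m\}\le j<k. \tag{3.1}$$

Suppose that this holds at the earlier steps. The stored steps with nonnegative index are then mutually conjugate, and they are orthogonal to $g_k$. The update (2.2) creates the relation $Hy_j=s_j$, and later updates along conjugate steps preserve it. Hence $y_j^Td_k=-s_j^Tg_k=0$, and (3.1) follows.

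If $g_{m+1}\neq0$, it is orthogonal to the $m+1$ independent vectors $s_0,\dots,s_m$. This requires $n\ge m+2$.

For $k\ge m$, Step 2 leaves $g_k$ unchanged. Step 3 returns $\tau_k\Pi_kg_k$, where $\Pi_k$ removes the $A$-orthogonal projection onto the stored steps. Thus $g_k\in\operatorname{span}\{s_{k-m},\dots,s_k\}$, and so $g_{k+1}^Tg_k=0$.

Put $D_k=\Delta_k-\Delta_{k+1}=\frac12s_k^TAs_k$. For $k\ge m+1$ we have $g_k^TAs_{k-1}=\|g_k\|^2$, and therefore

$$\frac{\|g_k\|^4}{2D_k}=(\Pi_kg_k)^TA(\Pi_kg_k)\le g_k^TAg_k-\frac{\|g_k\|^4}{2D_{k-1}}.$$

The Kantorovich inequality states that $(g^TAg)(g^TA^{-1}g)\le K\|g\|^4$, where $K=(\kappa+1)^2/(4\kappa)$. It yields

$$\frac1{D_k}+\frac1{D_{k-1}}\le\frac{2g_k^TAg_k}{\|g_k\|^4}\le\frac K{\Delta_k}. \tag{3.2}$$

The numbers $a=\Delta_k/D_k\ge1$ and $b=\Delta_{k-1}/D_{k-1}\ge1$ thus satisfy $a+b\le K+1$. Consequently,

$$\frac{\Delta_{k+1}}{\Delta_{k-1}}=\Big(1-\frac1a\Big)\Big(1-\frac1b\Big)\le\Big(1-\frac2{K+1}\Big)^2=\rho_*^4.\qquad□$$

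**Remark 1.** *The conjugacy argument is classical. A relation of the type (3.2) appears in Ovtchinnikov's analysis of CG methods for eigenvalue problems [12], and we do not claim it as new.*

Combining the two lemmas and letting $T\to\infty$ gives the upper bound.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has local factor $\rho\le\rho_*$. If $n\le m+1$, then $\rho=0$.*

## 4. Slowly convergent examples

We first construct slow orbits on a quadratic. We then change the function away from the minimizer so that Algorithm 1, started with empty memory, enters such an orbit exactly. Orbits generated by a fixed rotation and contraction are a familiar device in counterexamples [2, 3].

### 4.1. Orbits on a quadratic

For a sequence $(z_k)_{k\in\mathbb Z}$, put $p_k=z_{k+1}-z_k$ and $h_k=Az_k$. We call it an *$m$-orbit* if, for every $k$,

$$h_k^Tp_j=0\quad(k-m-1\le j<k),\qquad h_k^Tp_k<0,\qquad h_k\in\operatorname{span}\{p_{k-m},\dots,p_k\}. \tag{4.1}$$

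The first condition makes any $m+1$ consecutive steps mutually conjugate.

Suppose that Algorithm 1, applied to $q$, is at $z_k$ with the pairs $(p_j,Ap_j)$, $k-m\le j<k$. Step 2 changes nothing, and Step 3 removes the components of $h_k$ along these $p_j$. The direction is therefore a positive multiple of $p_k$, and the next iterate is $z_{k+1}$. Hence the algorithm follows the orbit forever.

**Lemma 3.** *Let $m\ge2$ and $r=(\kappa-1)/(\kappa+7)$. In $\mathbb R^{m+2}$ there are a positive definite $A$ with condition number less than $\kappa$ and an $m$-orbit with $\|z_k\|=r^k\|z_0\|$, such that:*

*(a) $h_0,\dots,h_m$ are linearly independent;*

*(b) $h_k^TAp_{k-m}\ne0$ for every $k$;*

*(c) the component of $p_{-2}$ orthogonal to $p_{-1}$ is not orthogonal to $p_0$.*

*Proof.* Take an orthonormal basis $u,b_0,\dots,b_m$, and define an orthogonal matrix $U$ by

$$Uu=ru+\sqrt{1-r^2}\,b_0,\qquad Ub_i=b_{i+1}\ \ (i<m),\qquad Ub_m=\sqrt{1-r^2}\,u-rb_0.$$

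The vectors $u,Uu,\dots,U^{m+1}u$ form a basis, and $u^TU^ju=r^j$ for $0\le j\le m+1$. Also $U^{m+1}(U-rI)u=(I-rU)u$. The eigenvalues of $U$ are therefore simple, and they are the roots of $\zeta^{m+1}(\zeta-r)=1-r\zeta$. One of them is $1$.

Write the eigenvalues as $e^{\pm i\phi_l}$, with $0=\phi_1<\dots<\phi_N\le\pi$. Since $m+2\ge4$, we have $N\ge3$. Let $w_l>0$ be the squared length of the component of $u$ in the $l$th real invariant subspace. Then

$$\sum_lw_l\cos j\phi_l=r^j\qquad(0\le j\le m+1). \tag{4.2}$$

Let $A$ be multiplication by $\lambda_l>0$ on the $l$th subspace, and put $z_k=A^{-1/2}(rU)^ku$. The first two conditions of (4.1) follow from (4.2). Moreover, $h_j^Th_k=r^{j+k}P_{k-j}$ and $p_j^Tp_k=r^{j+k}Q_{k-j}$, where

$$P_j=\sum_lw_l\lambda_l\cos j\phi_l,\qquad Q_j=\sum_l\frac{w_l|1-re^{i\phi_l}|^2}{\lambda_l}\cos j\phi_l.$$

The conjugate vectors $p_{k-m},\dots,p_k$ span the hyperplane orthogonal to $h_{k+1}$. Thus the third condition of (4.1) reduces to the single linear equation $P_1=0$.

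To solve it, put $B=\sum_lw_l\max\{-\cos\phi_l,0\}$. For $|c|\le1$ we have $\max\{-c,0\}\ge-c(1-c)^2/4$. Using (4.2) for $j\le3$, we obtain

$$B\ge\frac14\Big(-r+1+r^2-\frac{3r+r^3}4\Big)=\frac{(1-r)(4-3r+r^2)}{16}>\frac{1-r}8.$$

Choose $\lambda_l=1$ when $\cos\phi_l\ge0$, and $\lambda_l=1+r/B$ otherwise. Then $P_1=0$, and the condition number is less than $1+8r/(1-r)=\kappa$.

Property (a) holds because $u,Uu,\dots,U^mu$ are independent. Properties (b) and (c) say that

$$rP_{m-1}-P_m\ne0,\qquad Q_0Q_2-Q_1^2\ne0.$$

We show that neither function vanishes identically on the hyperplane $\{\lambda\in\mathbb R^N:P_1=0\}$. Both are rational in $\lambda$, so an arbitrarily small perturbation within this hyperplane then completes the proof.

If the linear function $rP_{m-1}-P_m$ vanished there, it would be a multiple of $P_1$. At $\lambda=(1,\dots,1)$ it equals $0$, while $P_1=r$, so the multiple would be zero. But its coefficient of $\lambda_1$ is $w_1(r-1)\ne0$.

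For the second function, choose $l$ with $0<\phi_l<\pi$, taking $\phi_l=\pi/2$ if this angle occurs. There are at least two other angles, and all their cosines are nonzero. Hence the hyperplane contains a point whose only zero coordinate is $\lambda_l$. As we approach this point within the hyperplane, $\lambda_l^2(Q_0Q_2-Q_1^2)$ tends to a positive multiple of $\cos2\phi_l-\cos^2\phi_l=-\sin^2\phi_l\ne0$. □

For memory one we can reach the bound of Theorem 1 exactly.

**Lemma 4.** *In $\mathbb R^4$ there is a $1$-orbit with $\|z_k\|=\rho_*^k\|z_0\|$, for a matrix $A$ with eigenvalues $1$ and $\kappa$.*

*Proof.* Put $r=\rho_*$, and choose $\phi\in(0,\pi/4)$ with $\cos2\phi=r^2$. Identify $\mathbb R^4$ with $\mathbb C^2$, and let

$$A=\operatorname{diag}(1,\kappa),\qquad h_k=r^ke^{ik\phi}\big(1,(-1)^k\big),\qquad z_k=A^{-1}h_k,\qquad d_k=-\sum_{j\ge0}r^{2j}h_{k-j}.$$

Then

$$h_{k+1}^Th_k=0,\qquad d_k=-h_k+r^2d_{k-1}. \tag{4.3}$$

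For $\omega=r^2e^{2i\phi}$ we have $\operatorname{Re}\omega=|\omega|^2$. Hence

$$h_{k+1}^Td_k=-2r^{2k}\operatorname{Re}\frac{\omega}{1-\omega}=0.$$

Summing the series coordinatewise gives

$$h_{k+1}-h_k=\operatorname{diag}\big(1+r^2-2r\cos\phi,\ 1+r^2+2r\cos\phi\big)d_k.$$

The ratio of the diagonal entries is $\kappa$, since

$$\frac{2r\cos\phi}{1+r^2}=\frac{\sqrt2\,r}{\sqrt{1+r^2}}=\frac{\kappa-1}{\kappa+1}.$$

Thus $p_k$ is a positive multiple of $d_k$. By (4.3), we also have $h_{k+1}^Td_{k-1}=0$ and $h_k^Td_k=-\|h_k\|^2$. All conditions of (4.1) follow. □

### 4.2. Reaching an orbit from the standard start

**Lemma 5.** *Take an orbit from Lemma 3, or from Lemma 4 if $m=1$, and let $M=\max\{m,2\}$. There is a strongly convex $C^\infty$ function $f$ that equals $q$ near $\mathcal E=\{q\le q(z_0)\}$, and a starting point from which Algorithm 1 reaches $z_0$ in $M$ steps and continues with $z_1,z_2,\dots$.*

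*Proof.* Number the preliminary steps $-M,\dots,-1$. For $k\ge0$ we prescribe $x_k=z_k$ and $g_k=h_k$. We first choose the preliminary steps and gradients, and then interpolate them.

Fix a nonnegative convex $C^\infty$ function $f_0$ that equals $q$ near $\mathcal E$ and has a finite Lipschitz constant $\Gamma$. For example, take $f_0=\chi(\sqrt{2q})$, where $\chi$ is smooth, even and convex, equals $t^2/2$ on a large interval, and is affine for large $t$.

*Part 1: the preliminary run.* If $m\ge2$, let $e_1,\dots,e_m$ be the Gram–Schmidt orthonormalization of $p_{-1},\dots,p_{-m}$. If $m=1$, let $e_1$ and $e_2$ be the unit vectors along $p_{-1}$ and $h_0$. In both cases $e_2^Tp_0\ne0$, by Lemma 3(c) or by (4.1).

Choose $t\ge4\Gamma$ with $e_1^Tp_0+h_0^Tp_0/t\ne0$. After changing the sign of $e_2$ if necessary, we can choose $\psi\in(0,\pi/2)$ with

$$\tan\psi\;e_2^Tp_0=e_1^Tp_0+h_0^Tp_0/t. \tag{4.4}$$

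Put $v_{-1}=e_1$ and $v_{-i}=\sin\psi\,v_{1-i}+\cos\psi\,e_i$ for $2\le i\le M$. Then $v_i^Tv_j=(\sin\psi)^{|i-j|}$. For $-M\le j\le-1$, let $t_j=t(\sin\psi)^{j+1}\ge t$, and define

$$G_{-M}=-t_{-M}v_{-M},\qquad G_j=-\frac{t_j}{\cos^2\psi}(v_j-\sin\psi\,v_{j-1})\quad(j>-M).$$

A direct calculation, with (4.4) for the last identity, gives

$$G_i^Tv_j=\begin{cases}-t_j,&j\ge i,\\0,&j<i,\end{cases}\qquad\qquad G_{-1}^Tp_0=h_0^Tp_0. \tag{4.5}$$

In particular, the $G_j$ are mutually orthogonal.

Let $R$ be a rotation near $I$, let $\vartheta$ be near $1$, and let $\varepsilon>0$. For $j<0$ set

$$g_j=\vartheta RG_j,\qquad s_j=L_jRv_j,\qquad x_j=x_{j+1}-s_j,$$

where $L_{-1}=\varepsilon^{-1}$ and $L_j=\varepsilon^{-2}$ for $j\le-2$.

These data obey the direction rule at every negative index $k$. The first step is along the negative gradient. Afterwards, $g_k$ is orthogonal to all earlier steps and gradients, so Algorithm 1 returns the HS direction. By (4.5), $s_k$ is a descent direction in $\operatorname{span}\{g_k,s_{k-1}\}$ orthogonal to $y_{k-1}$, as required. Condition (2.1) holds for $k\le-2$.

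If $m=1$, take $R=I$ and $\vartheta=1$. Then $h_0^Ts_{-1}=0$ and $y_{-1}^Tp_0=0$, so the direction at $z_0$ is along $p_0$. The algorithm has entered the orbit, and we go to Part 3.

*Part 2: the transition for $m\ge2$.* We must obtain $h_0^Ts_{-1}=0$ and the direction $p_k$ for $0\le k<m$, while preliminary pairs are still stored. The preliminary steps are very long, so a small rotation of them can correct these directions.

Write $\hat s_j=Rv_j$ for $j<0$, and $\hat s_j=p_j$ for $j\ge0$. At index $k$, let $a_{kj}$ be the coefficients in Step 2, and let $w_k$ be its output. These are smooth in $(R,\vartheta)$ and independent of $\varepsilon$. By (4.1), $a_{kj}=0$ for $j\ge0$, and all $a_{kj}$ vanish when $R=I$.

Near $R=I$, the vectors $p_k,\hat s_{k-m},\dots,\hat s_{k-1},h_{k+1}$ form a basis of $\mathbb R^{m+2}$. Expand

$$w_k=h_k-\sum_ja_{kj}y_j=\gamma_kp_k+\sum_{j=k-m}^{k-1}c_{kj}\hat s_j+\omega_kh_{k+1}. \tag{4.6}$$

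At $R=I$ we have $\omega_k=0$, and $c_{k,k-m}\ne0$ by Lemma 3(b).

For $0\le k<m$, impose the equations

$$a_{kj}=\frac{\tau_k}{L_j}\cdot\frac{y_j^T\big(w_k-\sum_{i\le j}c_{ki}\hat s_i\big)}{y_j^T\hat s_j}\qquad\big(k-m\le j<0,\ (k,j)\ne(0,-1)\big), \tag{4.7}$$

$$a_{0,-1}=0,\qquad\omega_k=0,\qquad y_{-1}^Tp_0=0. \tag{4.8}$$

Equation (4.7) says that the update with pair $j$ in Step 3 removes the term $\tau_kc_{kj}\hat s_j$. For $(k,j)=(0,-1)$, the same follows from (4.8). For $j\ge0$, it follows from conjugacy. The output is then a multiple of $p_k$, and the direction has the correct sign because $H_k$ is positive definite. Also, $a_{0,-1}=0$ means that $h_0^Ts_{-1}=0$. It therefore suffices to solve (4.7)–(4.8).

For either scaling, each ratio $\tau_k/L_j$ in (4.7) is $\varepsilon$ or $\varepsilon^2$ times a smooth function of $(R,\vartheta)$. The system thus extends smoothly to $\varepsilon=0$, where it becomes

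$$a_{kj}=0,\qquad\omega_k=0,\qquad y_{-1}^Tp_0=0.$$

This is solved by $(R,\vartheta)=(I,1)$. We show that its derivative there is onto.

For a skew-symmetric variation $\Omega$ of $R$, put

$$T_{kj}=h_k^T\Omega v_j\qquad\big(0\le k\le m,\ \ \max\{-m,k-m-1\}\le j<0\big).$$

These linear functionals of $\Omega$ are independent. To see this, continue the Gram–Schmidt process with $p_{-m-1}$ and complete the result to an orthonormal basis $e_1,\dots,e_{m+2}$. By (4.1) and Lemma 3(a), the first nonzero coordinate of $h_k$ has index $m+2-k$. The last nonzero coordinate of $v_{-i}$ has index $i<m+2-k$. Hence $T_{k,-i}$ is a nonzero multiple of $\Omega_{m+2-k,\,i}$ plus a combination of entries farther below the diagonal, which proves independence.

At $(I,1)$ we have $v_j^Ty_j=t_j$ and $v_j^Ty_i=0$ for $j<i<0$. The variation of $a_{kj}$ is therefore $T_{kj}/t_j$. Taking the inner product of (4.6) with $h_{k+1}$, we find that the variation of $\omega_k$ is

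$$-\frac1{\|h_{k+1}\|^2}\sum_{j=k-m}^{-1}\Big(\frac{h_{k+1}^Ty_j}{t_j}T_{kj}+c_{kj}T_{k+1,j}\Big).$$

The functional $T_{k+1,k-m}$ occurs here with a nonzero coefficient. It occurs in the variation of no $a_{ij}$ and of no other $\omega_i$. Thus $\Omega$ can produce any variations of the $a_{kj}$ and $\omega_k$.

At $R=I$, changing $\vartheta$ leaves these quantities equal to zero, and it changes $y_{-1}^Tp_0$ at the nonzero rate $-h_0^Tp_0$. The derivative is onto. By the implicit function theorem, (4.7)–(4.8) have a solution for every small $\varepsilon>0$, with $(R,\vartheta)\to(I,1)$ as $\varepsilon\to0$.

*Part 3: convex interpolation.* For $-M\le j\le0$, put

$$\varphi_j=q(z_0)+\frac\vartheta2\sum_{l=j}^{-1}t_lL_l.$$

For $i<0$, let $\ell_i(x)=\varphi_i+g_i^T(x-x_i)$. By (4.5),

$$\ell_i(x_j)=\varphi_i<\varphi_j\quad(j<i),\qquad\ell_i(x_j)=\varphi_j-\frac\vartheta2\sum_{l=i}^{j-1}t_lL_l<\varphi_j\quad(i<j\le0).$$

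For small $\varepsilon$ we have $\vartheta t_l/2>\Gamma$, so $f_0(x_j)<\varphi_j$ for $j<0$. As $\varepsilon\to0$, the gradients $g_i$ remain bounded and $\ell_i(z_0)\to-\infty$. Fix $\varepsilon$ so small that also $\ell_i<0$ on $\mathcal E$ for every $i$.

For small $\nu>0$, consider the strongly convex functions

$$(1-\nu)f_0+\nu q,\qquad\ell_i+\nu\|x-x_i\|^2\quad(-M\le i<0).$$

The first is strictly the largest on $\mathcal E$, and the one with index $i$ is strictly the largest at $x_i$.

Convolve the maximum function on $\mathbb R^{M+1}$ with an even mollifier of small support, and let $f$ be the result evaluated on these $M+1$ functions. The smoothed maximum is convex, nondecreasing in each argument, and commutes with adding the same number to all arguments. Hence $f$ is strongly convex and $C^\infty$.

If the support is small enough, $f$ equals the largest function near $\mathcal E$ and near each $x_i$. It therefore has all the prescribed values and gradients. By strong convexity, each prescribed step is the unique exact line search step. □

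Lemmas 3–5 and Theorem 1 give the main result.

**Theorem 2.** *For every $m\ge1$ and $\kappa>1$, L-BFGS with exact line search satisfies*

$$\frac{\kappa-1}{\kappa+7}\le\rho_m(\kappa)\le\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}.$$

*For $m\ge2$, the lower value is the local factor of a run in dimension $m+2$. For $m=1$, the upper value is the local factor of a run in dimension $4$. In both cases $f$ is strongly convex, $C^\infty$, and quadratic near its minimizer.*

**Remark 2.** *As $\kappa\to\infty$, the two bounds are $1-8/\kappa+O(\kappa^{-2})$ and $1-4/\kappa+O(\kappa^{-2})$. The factor of steepest descent is $1-2/\kappa+O(\kappa^{-2})$. Here $\kappa$ refers to the Hessian at the minimizer. We do not control the global condition number of the examples.*

**Remark 3.** *Every step in these examples decreases $f$ by exactly $-\frac12g_k^Ts_k$. The steps thus satisfy the weak and strong Wolfe conditions whenever the Armijo constant is at most $1/2$. No better local factor can be proved from those conditions alone.*

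## 5. Application to conjugate gradient methods and the HTHP safeguard

For the CG directions, let $\theta_k$ be the angle between $d_k$ and $-g_k$, and put

$$S_k=\frac{\|d_k\|^2}{\|g_k\|^2}=\frac1{\cos^2\theta_k},\qquad\mu_\kappa=\frac{2\sqrt\kappa}{\kappa+1}.$$

### 5.1. The exact factor when the safeguard is inactive

**Theorem 3.** *Consider HS, PRP, or HTHP with $\mu\le\mu_\kappa$, under Assumptions 1 and 2.*

*(a) The worst-case local factor is exactly $\rho_*$.*

*(b) If $\kappa\ge160$, there is a strongly convex $C^\infty$ function on $\mathbb R^4$, satisfying Assumption 1, for which $\rho\ge\sqrt{1-64/\kappa}$ on a nonempty open set of starting points.*

*Proof.* (a) For HS and PRP, this is Theorem 2 with $m=1$.

The Kantorovich inequality gives $\cos\angle(d,Ad)\ge\mu_\kappa$ for every $d\ne0$. Thus the safeguard is inactive in every model run of HTHP, and Lemmas 1 and 2 give $\rho\le\rho_*$.

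It remains to check the two preliminary steps of the example. On the orbit of Lemma 4, (4.3) gives

$$S_k=S:=\frac1{1-r^2}=\frac{\kappa^2+6\kappa+1}{8\kappa}.$$

Let $t\to\infty$ in Lemma 5. By (4.4), $\cos\psi\to S^{-1/2}$. The cosines of the angles between $s_j$ and $y_j$, for $j=-2,-1$, are $\cos\psi$ and $t/\|h_0-G_{-1}\|$. Both tend to $S^{-1/2}>\mu_\kappa$. For large $t$ the safeguard is therefore never active, and HTHP follows the same run.

(b) The first few iterates of this example depend continuously on the starting point. For nearby starting points, the preliminary safeguards remain inactive and $x_1$ lies in the interior of $\mathcal E$. From then on we have a model run of HS.

By the proof of Lemma 2, $g_k^Tg_{k-1}=0$ for $k\ge3$. For these $k$,

$$\frac{d_k}{\|g_k\|^2}=-\frac{g_k}{\|g_k\|^2}+\frac{d_{k-1}}{\|g_{k-1}\|^2},\qquad\frac{S_k-1}{\|g_k\|^2}=\frac{S_{k-1}}{\|g_{k-1}\|^2}. \tag{5.1}$$

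Consider

$$J_k=\frac{x_{k+1}^Td_k+2\Delta_{k+1}S_k}{\|g_k\|^2}.$$

For linear CG with the standard start, $J_k=0$. This is a form of the error identity of Hestenes and Stiefel [6]. In the present run, $\alpha_k\|d_k\|^2=2(\Delta_k-\Delta_{k+1})S_k$ and $x_k^Tg_k=2\Delta_k$. Together with (5.1), these give

$$J_k=\frac{x_k^Td_k+2\Delta_kS_k}{\|g_k\|^2}=J_{k-1}\qquad(k\ge3).$$

The smallest eigenvalue of $A$ is $1$, so $\|x_{k+1}\|^2\le2\Delta_{k+1}\le2\Delta_k\le\|g_k\|^2$. Hence $J_k\le\sqrt{S_k}+S_k\le2S_k$.

On the orbit, $2\Delta_k\ge\|g_k\|^2/2$ and $S>\kappa/8\ge20$. Therefore

$$J_2\ge\frac{S-1}2-\sqrt S>\frac S4>\frac\kappa{32}.$$

The inequality $J_2>\kappa/32$ persists for nearby starting points. Their runs cannot terminate, and they satisfy $S_k\ge\kappa/64$ for all $k\ge2$. Finally, (5.1) yields

$$\frac{\|g_T\|^2}{\|g_2\|^2}=\frac{S_T}{S_2}\prod_{k=3}^T\Big(1-\frac1{S_k}\Big)\ge\frac1{S_2}\Big(1-\frac{64}\kappa\Big)^{T-2}.\qquad□$$

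For the value $\mu=0.02$ used in [10], part (a) gives the exact factor for $\kappa$ up to about $10^4$.

### 5.2. Acceleration by the safeguard

In the slow runs of Theorem 3, the direction stays almost orthogonal to the gradient. A larger value of $\mu$ forbids this. We now show that it improves the rate of the worst run.

**Theorem 4.** *For $0<\mu\le1$ and $\kappa>1$, HTHP with exact line search satisfies*

$$\rho^{HTHP}_\mu(\kappa)\le\exp\Big(-\tfrac12\big[\sqrt\kappa\,(11\mu^{-2}+6\kappa\mu)\big]^{-2/3}\Big).$$

*In particular, for $\mu=\kappa^{-1/3}$,*

$$\rho^{HTHP}_\mu(\kappa)\le\exp\big(-\kappa^{-7/9}/14\big).$$

*For all sufficiently large $\kappa$, this is smaller than $\rho_m(\kappa)$ for every $m$.*

*Proof.* By Lemma 1, it suffices to study a model run with $\Delta_T>0$ and $T\ge3$. The iterates of (2.3) are unchanged when the objective is rescaled, so we may assume that the eigenvalues of $A$ lie in $[1/\kappa,1]$. Put

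$$\eta_k=1-\frac{\Delta_{k+1}}{\Delta_k},\qquad W_k=\frac{2\Delta_k}{\|g_k\|^2}\in[1,\kappa],\qquad E_k=W_kS_k,\qquad\Lambda=\log\frac{\Delta_0}{\Delta_T}.$$

Then $\sum_{k<T}\eta_k\le-\sum_{k<T}\log(1-\eta_k)=\Lambda$.

*Part 1: signs and step sizes.* Let $k\ge1$. The number $\beta_k^{HS}$ minimizes $q(-g_k+\beta d_{k-1})$ over $\beta$, and $\beta_k$ lies between $0$ and $\beta_k^{HS}$. Hence $d_k^TAd_k\le g_k^TAg_k\le\|g_k\|^2$. This gives

$$\alpha_k\ge1,\qquad\eta_k=\frac{\alpha_k}{W_k}\ge\frac1{W_k}. \tag{5.2}$$

Also,

$$g_{k+1}^Tg_k=\beta_kg_{k+1}^Td_{k-1}=\alpha_k\beta_k(\beta_k-\beta_k^{HS})\,d_{k-1}^TAd_{k-1}\le0. \tag{5.3}$$

It follows that $\beta_{k+1}^{HS}\ge\|g_{k+1}\|^2/\|g_k\|^2$ and $\beta_{k+1}>0$.

*Part 2: the effect of the safeguard.* If the safeguard is inactive at $k+1$, then

$$\tan^2\theta_{k+1}\ge S_k\frac{\|g_{k+1}\|^2}{\|g_k\|^2}.$$

If it is active, then (5.3) gives

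$$\tan^2\theta_{k+1}=\frac{\cos^2\angle(g_{k+1},y_k)}{\mu^2}\ge\frac{\|g_{k+1}\|^2}{\mu^2(\|g_k\|^2+\|g_{k+1}\|^2)}.$$

Multiplying by $W_{k+1}$ and using (5.2), we obtain in both cases

$$E_{k+1}\sin^2\theta_{k+1}\ge(1-\eta_k)\min\Big\{E_k,\frac1{\mu^2(\eta_k+\eta_{k+1})}\Big\}\qquad(1\le k\le T-2).$$

For the decreasing function $\Phi(E)=\log(1+\kappa/E)$, this implies

$$\Phi(E_{k+1}\sin^2\theta_{k+1})\le\Phi(E_k)-\log(1-\eta_k)+\kappa\mu^2(\eta_k+\eta_{k+1}).$$

By concavity of the logarithm,

$$\Phi(E\sin^2\theta)-\Phi(E)=\log\Big(1+\frac{\kappa\cot^2\theta}{E+\kappa}\Big)\ge\frac\kappa{E+\kappa}\log\frac1{\sin^2\theta}\ge\frac{\kappa\cos^2\theta}{E+\kappa}.$$

Write $u_k=\sqrt{E_k/\kappa}$. Summing, and using $0\le\Phi(E_k)\le\log(1+\kappa)$, we get

$$\sum_{k=2}^{T-1}\frac{\cos^2\theta_k}{1+u_k^2}\le(1+2\kappa\mu^2)\Lambda+\log(1+\kappa). \tag{5.4}$$

*Part 3: alignment with the minimizer.* Let $v_k=d_k/\|d_k\|$ and $\xi_k=-x_k^Tv_{k-1}/\sqrt{2\kappa\Delta_k}$. Since $\|x_k\|^2\le2\kappa\Delta_k$, we have $|\xi_k|\le1$. For $k\ge2$, the coefficient $\beta_k$ is positive, so

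$$v_k=\sin\theta_k\,v_{k-1}-\cos\theta_k\,\frac{g_k}{\|g_k\|}.$$

Using $x_k^Tg_k=2\Delta_k$ and $\|s_k\|=2\Delta_k\eta_k/(\|g_k\|\cos\theta_k)$, we find

$$\sqrt{1-\eta_k}\;\xi_{k+1}=\sin\theta_k\,\xi_k+u_k(\cos^2\theta_k-\eta_k).$$

By (2.4), $u_k\le C$. Also $1-\sin\theta_k\le\cos^2\theta_k$ and $1-\sqrt{1-\eta_k}\le\eta_k$. Therefore

$$(u_k-1)\cos^2\theta_k\le\xi_{k+1}-\xi_k+2C\eta_k,$$

and so

$$\sum_{k=2}^{T-1}(u_k-1)\cos^2\theta_k\le2C\Lambda+2. \tag{5.5}$$

*Part 4: combining the estimates.* For $u\ge0$,

$$u-1+\frac1{1+u^2}-\frac u2=\frac{u(u-1)^2}{2(1+u^2)}\ge0.$$

Put $D=2C+1+2\kappa\mu^2$ and $c_0=2+\log(1+\kappa)$. Adding (5.4) and (5.5) gives

$$\frac12\sum_{k=2}^{T-1}u_k\cos^2\theta_k\le D\Lambda+c_0.$$

On the other hand, (2.4) and (5.2) give

$$u_k\cos^2\theta_k=\sqrt{W_k/\kappa}\,\cos\theta_k\ge\frac1{C\sqrt{\kappa\eta_k}}.$$

By Jensen's inequality, $\sum_{k=2}^{T-1}\eta_k^{-1/2}\ge(T-2)^{3/2}\Lambda^{-1/2}$. Since $D\ge1$, we conclude that

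$$\Lambda\ge(T-2)\big(2CD\sqrt\kappa\big)^{-2/3}-c_0.$$

This bound is uniform over the model runs. Moreover, $C\le\sqrt2/\mu$ gives $2CD\le11\mu^{-2}+6\kappa\mu$. Lemma 1, with $T\to\infty$, proves the first assertion.

The second assertion follows from $2\cdot17^{2/3}<14$, and the last follows from Theorem 2. □

## 6. Conclusions

Under exact line search and without restarts, L-BFGS needs asymptotically $\Theta(\kappa)$ iterations per digit in the worst case, where $\kappa$ bounds the condition number at the minimizer. The constants do not depend on the memory, and the slow rate occurs on strongly convex functions that are exactly quadratic near the solution. For the HS and PRP methods we obtained the exact worst-case factor. The safeguard of HTHP, introduced to prove global convergence, lowers the local cost to $O(\kappa^{7/9})$ when $\mu=\kappa^{-1/3}$.

We do not know whether the exponent $7/9$ is sharp, or whether the same gain is possible without knowledge of $\kappa$. We have also not determined the exact value of $\rho_m(\kappa)$ for $m\ge2$, or whether slow L-BFGS runs with $m\ge2$ occur on an open set of starting points.

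## References

1. A. I. Cohen, Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.*, **9** (1972), 248–259.
2. H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Dev.*, **16** (1972), 431–433.
3. Y. H. Dai, A perfect example for the BFGS method, *Math. Program.*, **138** (2013), 501–530.
4. S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses, *Math. Program.*, 2024.
5. R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, 2026, arXiv:2609.09686.
6. M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Stand.*, **49** (1952), 409–436.
7. A. V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM J. Matrix Anal. Appl.*, **29** (2007), 1267–1280.
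8. I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: When subspace optimization accelerates without the strong convexity parameter, 2026, arXiv:2611.00727.
9. D. C. Liu, J. Nocedal, On the limited memory BFGS method for large scale optimization, *Math. Program.*, **45** (1989), 503–528.
10. M. Malik, I. M. Sulaiman, A. B. Abubakar, G. Ardaneswari, Sukono, A new family of hybrid three-term conjugate gradient method for unconstrained optimization with application to image restoration and portfolio selection, *AIMS Math.*, **8** (2023), 1–28.
11. J. Nocedal, Updating quasi-Newton matrices with limited storage, *Math. Comp.*, **35** (1980), 773–782.
12. E. E. Ovtchinnikov, Jacobi correction equation, line search, and conjugate gradients in Hermitian eigenvalue computation I: Computing an extreme eigenvalue, *SIAM J. Numer. Anal.*, **46** (2008), 2567–2592.
13. M. J. D. Powell, Some convergence properties of the conjugate gradient method, *Math. Program.*, **11** (1976), 42–49.
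14. D. F. Shanno, Conjugate gradient methods with inexact searches, *Math. Oper. Res.*, **3** (1978), 244–256.
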